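# In-Place Supervisor Synthesis for Timed Automata Is Undecidable without Disjunctions or Clock Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rashidinejad, Reniers and Fabian synthesize a supervisor for a timed automaton in place. They keep the locations, edges and clocks of the plant and strengthen its guards and invariants. The added constraints may contain disjunctions and clock differences. This paper shows that neither feature can be given up, in guards or in invariants. For deterministic plants without clock differences, we decide for each such restriction and each number of clocks whether an algorithm can test for a controllable, nonblocking in-place supervisor. If guards or invariants may not use disjunctions, the problem is decidable for one clock and undecidable for two. If only clock differences are forbidden, it is decidable for two clocks and undecidable for three. The lower bounds do not require maximal permissiveness. They hold for plants with constants at most 2 that are known to have an unrestricted supervisor. On such plants, the constants that a restricted supervisor needs have no computable bound.

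## I. Introduction

Supervisory control theory restricts a discrete-event plant so that it can always complete a task, without disabling uncontrollable events [2]. Timed automata (TA) add real-valued clocks to the plant [3]. A supervisor cannot stop time, but it may preempt a delay with a forcible event [4].

Supervisors for TA were first obtained through the region graph [5], and controllers for timed games can be computed by symbolic fixed points [6]. Rashidinejad, Reniers and Fabian [1] give a symbolic method for nonblocking control with forcible events. It strengthens the guards of controllable edges and the invariants of locations that have an outgoing forcible edge. We call the result an *in-place supervisor*, because it can be drawn on top of the plant.

The added constraints come from a generous language, with disjunctions and differences such as $x-y\le 1$. The usual syntax of TA is narrower: guards are conjunctions, and invariants are deadlines such as $x\le 5$ [7]. It would be a natural improvement of [1] to return a supervisor in a narrower syntax whenever there is one, even at some loss of permissiveness.

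Clock differences can be removed from a given TA by copying its locations [8], and an exponential increase in size is then unavoidable [9]. These results concern the translation of one automaton. They do not say whether some other supervisor fits on the original locations.

Timed control is known to be undecidable with an unknown sampling rate [10], with partial observation [11], and with nondeterministic specifications [13]. Under partial observation it stays undecidable when the number of controller locations is bounded [12]. The plants considered here are deterministic and fully observed, and all constants are integers.

The closest lower bounds concern parametric TA. Reachability is undecidable with three parametric clocks [14]. Tan and Wang recently proved the same for two clocks and two integer parameters [15]. A nested branching-time property is undecidable even when parameters occur only as upper bounds in invariants [16]. In all these problems, the input prescribes the shape of every constraint and the places where the same unknown number must be used. A plant has no parameters, and its supervisor chooses each constraint separately.

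This paper shows that a restricted syntax is enough to bring parameters back. Its contributions are:

- four small plant fragments, called *latches*, each of which makes a restricted supervisor commit to a single number of unbounded size;
- a classification of in-place synthesis by syntax and number of clocks, for plants without clock differences (Table I); and
- a proof that, in every undecidable case, the supervisor's constants have no computable bound. This contrasts with [1], where the constants of the plant suffice.

**Table I. Existence of a controllable, nonblocking in-place supervisor.**

| Added constraints | 1 clock | 2 clocks | 3 or more |
|---|---|---|---|
| Unrestricted, as in [1] | decidable | decidable | decidable |
| Disjunctions allowed; differences forbidden in guards, invariants or both | decidable | decidable | undecidable |
| Disjunctions forbidden in guards, invariants or both | decidable | undecidable | undecidable |

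We know of no earlier undecidability result for these problems. The arithmetic that the latches are connected to follows known ideas. Two clocks were used to check sums and divisibility of parameters in [14]. Obtaining multiplication from least common multiples goes back to J. Robinson [17]. Related reductions from Hilbert's tenth problem appear in work on parametric counter automata [18], [19].

Section II gives the definitions. Section III states the classification and treats the decidable cases. Section IV presents the reduction, and Section V applies it to an example. Section VI concludes. Technical lemmas and proofs are collected in the appendices.

## II. Preliminaries

**Definition 1 (Constraint Classes).** Let $C$ be a finite set of clocks. An atom is *true*, *false*, $c\sim n$, or a difference atom $c-c'\sim n$, where $c,c'\in C$, $n\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We use five classes of constraints:

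- $\mathsf{All}$: combinations of atoms by $\wedge$ and $\vee$;
- $\mathsf{DF}$ (difference-free): those without difference atoms;
- $\mathsf{Cvx}$: those without $\vee$;
- $\mathsf{Box}$: those with neither;
- $\mathsf{Dl}$ (deadlines): possibly empty conjunctions of atoms $c<n$ and $c\le n$. ∎

A constraint is identified with the set of valuations $u:C\to\mathbb R_{\ge0}$ that satisfy it. We write $u+\delta$ for $u$ with all clocks advanced by $\delta$, and $u[r]$ for $u$ with the clocks in $r$ set to zero.

**Definition 2 (Timed Automaton).** A TA $(C,L,\Sigma,E,L_m,l_0,I)$ has finite sets of clocks, locations, events and edges, marked locations $L_m$, an initial location $l_0$, and an invariant $I(l)$ for each location. Its states are the pairs $(l,u)$ with $u\models I(l)$. The pair $(l_0,\mathbf 0)$ must be a state, and it is the initial one. There are two kinds of transitions from $(l,u)$:

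- An edge $(l,\sigma,g,r,l')$ is *enabled* if $u\models g$ and $u[r]\models I(l')$. It leads to $(l',u[r])$.
- A delay $\Delta\ge0$ is *possible* if $u+\delta\models I(l)$ for all $\delta\in[0,\Delta]$. It leads to $(l,u+\Delta)$. ∎

A *plant* is a deterministic TA whose guards and invariants are in $\mathsf{DF}$. Deterministic means that distinct edges with the same source and event have disjoint guards. Each event is controllable or uncontrollable, and some events are forcible. Edges inherit these attributes. A *forcing location* is the source of a forcible edge.

**Definition 3 (In-Place Supervisor).** An in-place supervisor $S$ for a plant $G$ is a TA obtained from $G$ by

- replacing the guard $g$ of each controllable edge $e$ by $g\wedge h_e$, and
- replacing the invariant $I(l)$ of each forcing location $l$ by $I(l)\wedge J_l$.

It has *format* $(\Gamma_g,\Gamma_i)$ if every $h_e$ is in $\Gamma_g$ and every $J_l$ is in $\Gamma_i$. ∎

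These are the two operations of Algorithm 3 in [1], whose output has format $(\mathsf{All},\mathsf{All})$. From now on, all supervisors are in place. The supervised plant $S\|G$ behaves as $S$, so we work with $S$ directly.

**Definition 4 (Proper Supervisor).** A supervisor $S$ is *proper* if the following hold at each of its reachable states.

- (P1) Every uncontrollable edge enabled in $G$ is enabled in $S$.
- (P2) If some delay is possible in $G$ but not in $S$, then some delay $\delta\ge0$ of $S$ leads to a state where a forcible edge is enabled in $S$.
- (P3) A marked location can be reached in $S$. ∎

Conditions (P1) and (P2) express controllability, and (P3) is nonblockingness.

**Remark 1.** Read literally, Definition 9 of [1] requires $\delta=0$ in (P2). We call this the *strict reading*. Algorithm 2 and the bus-pedestrian example of [1] allow the supervisor to wait before forcing, as (P2) does. Our results hold under both readings. The strict one needs a small addition to the two-clock plants, given in Section IV-B.

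**Example 1 (Two Arrivals).** A location $q$ has invariant $y\le2$. It is entered uncontrollably with $(x,y)=(3,0)$ or $(0,2)$. A forcible edge with guard $y=0$ and an uncontrollable edge with guard $y=2$ lead to a marked location. An uncontrollable failure can occur when $0<y<2$.

After the first kind of arrival, the supervisor must force at once. The invariant $y=0\vee y=2$ achieves this. The deadline $y\le0$ violates (P1), because it blocks the second kind of arrival. The deadline $x\le3$ works, although $x$ has no influence on what the plant can do in $q$. If $q$ can also be entered with $(4,0)$, no deadline works.

## III. Synthesis in a Given Format

### A. Problem Formulation

Fix $k\ge1$ and one of the twenty formats $F=(\Gamma_g,\Gamma_i)$ with

$$\Gamma_g\in\{\mathsf{All},\mathsf{DF},\mathsf{Cvx},\mathsf{Box}\},\qquad \Gamma_i\in\{\mathsf{All},\mathsf{DF},\mathsf{Cvx},\mathsf{Box},\mathsf{Dl}\}.$$

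The problem $\mathrm{Syn}(F,k)$ asks whether a given plant with at most $k$ clocks has a proper supervisor of format $F$.

### B. Decidable Cases

When disjunctions are available, one can try to remove large constants by treating equivalent states alike.

**Property 1 (Small Constants).** Let $G$ be a plant with constants at most $K$. Suppose that $F=(\mathsf{All},\mathsf{All})$, or that $G$ has at most two clocks and $\Gamma_g,\Gamma_i\in\{\mathsf{All},\mathsf{DF}\}$. If $G$ has a proper supervisor of format $F$, then it has one with constants at most $K$.

*Proof.* See Appendix B-A. ∎

The unrestricted case is the setting of [1], and we include it because the same argument covers it. A single clock can be handled in every format.

**Property 2 (One Clock).** $\mathrm{Syn}(F,1)$ is decidable for every $F$.

*Proof.* See Appendix B-B. ∎

### C. Classification

The main result says that there are no other decidable cases. We abbreviate "recursively enumerable" to r.e.

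**Theorem 1 (Classification).** $\mathrm{Syn}(F,k)$ is decidable if

1. $F=(\mathsf{All},\mathsf{All})$, or
2. $k=2$ and $\Gamma_g,\Gamma_i\in\{\mathsf{All},\mathsf{DF}\}$, or
3. $k=1$.

In every other case it is r.e.-complete. Hardness holds for plants with constants at most 2 that have a proper supervisor of format $(\mathsf{All},\mathsf{All})$.

*Proof.* See Appendix B-F. ∎

**Corollary 1 (No Bound on Constants).** Let $\mathrm{Syn}(F,k)$ be undecidable. Consider the plants with at most $k$ clocks and constants at most 2 that have a proper supervisor of format $F$. No computable function of the size of the plant bounds the constants needed by such a supervisor.

*Proof.* See Appendix B-F. ∎

## IV. The Reduction

Every format other than $(\mathsf{All},\mathsf{All})$ imposes at least one of four restrictions:

- (R1) every $J_l$ is convex;
- (R2) every $h_e$ is convex;
- (R3) every $J_l$ is difference-free;
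- (R4) every $h_e$ is difference-free.

We construct one family of plants for each restriction. The first two families use clocks $x,y$, and the last two use $x,y,z$. Each edge has its own event, so the plants are deterministic. There are two sinks with invariant *true*: $\mathit{ok}$, the only marked location, and $\mathit{dead}$. Unless stated otherwise, an edge is uncontrollable, is not forcible, has guard *true* and resets nothing.

### A. Latches

Let $c$ be one of $x,y$, and let $s$ be the other. In this subsection, valuations are written in the order $(c,s)$ or $(c,s,z)$.

**Definition 5 (Latch).** A latch of type $j$ for $c$ consists of the locations in Table II and the edges in Table III. It is entered only at $\mathit{in}$, with all clocks except $c$ equal to zero. The value of $c$ at that moment is an *entry value*. ∎

**Table II. Invariants of the latch locations.**

| Type | $\mathit{in}$ | $w$ | $q$ | $q'$ | $q''$ |
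|---|---|---|---|---|---|
| 1 | $s\le0$ | $s\le2$ | $s\le2$ | absent | absent |
| 2 | *true* | $s\le1$ | $s=0\vee s=1\vee s=2$ | as for $q$ | absent |
| 3 | *true* | $s<1$ | $s\le1$ | absent | absent |
| 4 | *true* | $s<1$ | $s<1$ | $s\le1$ | $s\le1$ |

**Table III. Edges of the latches.**

| Type | Edge | Guard | Reset | Attributes |
|---|---|---|---|---|
| 1 | $\mathit{in}\to q$ | | | |
| 1 | $\mathit{in}\to w$ | | | |
| 1 | $w\to q$ | $s=2$ | $c$ | |
| 1 | $q\to\mathit{ok}$ | $s=0$ | | controllable, forcible |
| 1 | $q\to\mathit{ok}$ | $s=2$ | | |
| 1 | $q\to\mathit{dead}$ | $0<s<2$ | | |
| 2 | $\mathit{in}\to q$ | $s=2$ | | |
| 2 | $\mathit{in}\to q$ | $s=2$ | $s$ | |
| 2 | $\mathit{in}\to w$ | $s>1$ | $s$ | |
| 2 | $w\to q$ | $s=1$ | | |
| 2 | $q\to\mathit{ok}$ | $s=1$ | | |
| 2 | $e:q\to q'$ | | | controllable |
| 2 | $q'\to\mathit{ok}$ | $s=0\vee s=2$ | | |
| 3, 4 | $\mathit{in}\to q$ | $s=0$ | | |
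| 3, 4 | $\mathit{in}\to w$ | $s\ge1$ | $s$ | |
| 3, 4 | $w\to q$ | $s>0$ | $z$ | |
| 3 | $q\to\mathit{ok}$ | $s=0$ | | controllable, forcible |
| 3 | $q\to\mathit{ok}$ | $s=1\wedge z<1$ | | |
| 4 | $e:q\to q'$ | | | controllable |
| 4 | $f:q\to q''$ | | | controllable |
| 4 | $q'\to\mathit{ok}$ | $s=1\wedge z=1$ | | |
| 4 | $q''\to\mathit{ok}$ | $s=1\wedge z<1$ | | |

As in Example 1, each latch produces two kinds of arrival in $q$, and these need different treatment. Table IV lists them for an entry value $v$.

An unrestricted supervisor can tell the two kinds apart without reading $c$, by means of the *universal* constraints. A restricted supervisor can use the *tuned* constraints, which read $c$ and are designed for one entry value $p\in\mathbb N$. Added constraints that are not listed are *true*.

**Table IV. Arrivals in $q$ and added constraints.**

| Type | First kind | Second kind | Universal | Tuned to $p$ |
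|---|---|---|---|---|
| 1 | $(v,0)$ | $(0,2)$ | $J_q$: $s=0\vee s=2$ | $J_q$: $c\le p$ |
| 2 | $(v+2,0)$, $(v+2,2)$ | $(t,1)$, $t>v+2$ | $h_e$: $s=0\vee s=2$ | $h_e$: $c\le p+2$ |
| 3 | $(v,0,0)$ | $(t+\alpha,\alpha,0)$, $t\ge v+1$, $0<\alpha<1$ | $J_q$: $s=0\vee s-z>0$ | $J_q$: $c\le p\vee c\ge p+1$ |
| 4 | as for type 3 | as for type 3 | $h_e$: $s-z=0$; $h_f$: $s-z>0$ | $h_e$: $c<p+1$; $h_f$: $c\ge p+1$ |

**Property 3 (A Latch Admits One Value).** Suppose that a latch carries the universal constraints, or that it is tuned to $p$ and has no entry value other than $p$. Then (P1)–(P3) hold at all reachable states of the latch, even under the strict reading, and the latch does not lead to $\mathit{dead}$.

*Proof.* See Appendix B-C. ∎

**Property 4 (A Latch Does Not Admit Two Values).** Let $S$ be a proper supervisor satisfying (R$j$), for a plant that contains a latch of type $j$. For $j=3,4$, assume that all entry values are integers. Then $S$ enters the latch with at most one value.

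*Proof.* See Appendix B-D. ∎

Each run visits at most one latch, and visits it once. The value is shared between runs because the same constraint has to serve them all.

### B. Encoding Equations

**Definition 6 (Equation System).** A system $\Phi$ is a finite set of equations of the forms

$$a=n,\qquad a+b=d,\qquad d=\operatorname{lcm}(a,b),$$

where $a,b,d$ are variables and $n$ is a positive integer. We require a variable $\iota$ such that $\Phi$ contains $\iota=1$ and, for every variable $a$, the equation $a=\operatorname{lcm}(\iota,a)$. Solutions take values in the positive integers. ∎

The plant $G_j(\Phi)$ contains a latch $\Lambda(c,a)$ of type $j$ for every variable $a$ and each $c\in\{x,y\}$. Entering this latch is read as the *claim* $c=a$.

The rest of the plant is built from the locations in Table V, which we call *nodes*. Each row describes one *option* of a node. In the last row, $s$ is again the member of $\{x,y\}$ other than $c$.

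**Table V. Nodes and their options.**

| Node | Plant guard | Claims | Successors |
|---|---|---|---|
| $\mathrm{Var}(a)$ | $y\ge1$ | $x=a$, $y=a$ | none |
| $\mathrm{Const}(a,n)$ | $y=n$ | $y=a$ | none |
| $\mathrm{Add}(a,b,d)$ | *true* | $y=a$ | $\mathrm{Add}'(b,d)$ |
| $\mathrm{Add}'(b,d)$ | *true* | $x=d$, $y=b$ | none |
| $\mathrm{Div}(a,b,d)$, option 1 | *true* | $y=a$ | $\mathrm{Div}(a,b,d)$, $\mathrm{Miss}(b,d)$, $\mathrm{Less}(x,d)$ |
| $\mathrm{Div}(a,b,d)$, option 2 | *true* | $x=d$, $y=a$ | none |
| $\mathrm{Miss}(b,d)$, option 1 | *true* | $y=b$ | $\mathrm{Miss}(b,d)$, $\mathrm{Less}(x,d)$ |
| $\mathrm{Miss}(b,d)$, option 2 | *true* | $x=d$ | $\mathrm{Less}(y,b)$ |
| $\mathrm{Less}(c,a)$ | $s>0$ | $c=a$ | none |

The *roots* are

- $\mathrm{Var}(a)$ for each variable $a$,
- $\mathrm{Const}(a,n)$ for each equation $a=n$,
- $\mathrm{Add}(a,b,d)$ for each equation $a+b=d$, and
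- $\mathrm{Div}(a,b,d)$ and $\mathrm{Div}(b,a,d)$ for each equation $d=\operatorname{lcm}(a,b)$.

The plant contains the roots and their iterated successors. Its initial location has invariant $x\le0$ and an edge to every root.

Each option has its own *check location*. A controllable, forcible edge with the listed plant guard leads from the node to this location. The check location has the following outgoing edges:

- a controllable, forcible edge to $\mathit{ok}$;
- for each claim $c=a$, an edge to the entry of $\Lambda(c,a)$ that resets all clocks except $c$;
- an edge to each successor, which resets $x$ if the successor is $\mathrm{Less}(y,b)$ and resets $y$ otherwise.

Thus the supervisor decides which option is taken and when. The plant then decides whether to test a claim or to continue.

For $j=1,2$, nodes and check locations have invariant *true*. Under the strict reading, each node also gets a controllable, forcible self-loop with guard *true* and no reset.

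For $j=3,4$, the third clock keeps claims at integer times. Each node has invariant $z\le1$ and a self-loop with guard $z=1$ that resets $z$. Each option edge has the additional guard $z=0$, and each check location has invariant $z\le0$.

**Theorem 2 (Reduction).** For every system $\Phi$ and $j\in\{1,2,3,4\}$:

1. $G_j(\Phi)$ has a proper supervisor of format $(\mathsf{All},\mathsf{All})$.
2. If $\Phi$ is solvable, then $G_j(\Phi)$ has a proper supervisor of format $(\mathsf{Box},\mathsf{Dl})$ for $j\ne3$, and of format $(\mathsf{Box},\mathsf{DF})$ for $j=3$.
3. If a proper supervisor for $G_j(\Phi)$ satisfies (R$j$), then for each variable $a$ it enters $\Lambda(x,a)$ and $\Lambda(y,a)$ with one common value. These values solve $\Phi$.

*Proof.* See Appendix B-E. ∎

The plant $G_1(\Phi)$ is itself in the narrowest syntax. This gives a sharper statement for supervisors that force by deadlines.

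**Corollary 2 (A Fixed Plant).** For every r.e. set $A$ of positive integers, there are two-clock plants $G[n]$ with $\mathsf{Box}$ guards and deadline invariants that differ only in one guard $y=n$, such that $G[n]$ has a proper supervisor of format $(\mathsf{Box},\mathsf{Dl})$ exactly when $n\in A$.

*Proof.* See Appendix B-F. ∎

**Remark 2.** The proof of Theorem 2(3) allows arbitrary convex sets in (R1) and (R2), and arbitrary real constants in (R3) and (R4). It assumes nothing about the added constraints that (R$j$) does not mention. Hence neither general convex polyhedra nor a finer time unit avoid the lower bounds.

**Remark 3.** For (R2) and (R4), it matters that Definition 3 gives each edge one guard and changes invariants only in forcing locations. Splitting an edge could imitate a disjunction, and an invariant at its target could imitate a guard.

## V. Case Study

Consider the equation $d=\operatorname{lcm}(a,b)$, and suppose that the latches of $a$ and $b$ hold 2 and 3.

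If the latches of $d$ hold 6, then $\mathrm{Div}(a,b,d)$ takes option 1 at $x=2$ and $x=4$, and option 2 at $x=6$. At $x=2$ or $x=4$, the plant may switch to $\mathrm{Miss}(b,d)$ and count in steps of 3. It then reaches $x=6$ with $y=1$ or $y=2$. In both cases $\mathrm{Less}(y,b)$ can wait until $y=3$.

If they hold 12, the plant can switch at $x=6$. Counting in steps of 3 now gives $x=12$ and $y=3$ at the same moment. Either option then leads to a Less node whose claim can no longer be true. So the plant rejects a common multiple that is not the least one.

Now take the equations

$$a_1=1,\qquad a_i+\iota=b_i,\qquad a_{i+1}=\operatorname{lcm}(a_i,b_i)\qquad(1\le i<m),$$

together with those required by Definition 6. Their unique solution begins $a_1,a_2,\ldots=1,2,6,42,1806,3263442$, and $a_m\ge2^{2^{m-2}}$ for $m\ge2$. The plant $G_1(\Phi)$ has two clocks, $O(m)$ locations and constants at most 2. By Theorem 2(1) and Property 1, it has an unrestricted proper supervisor with constants at most 2.

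It also has a proper supervisor of format $(\mathsf{Box},\mathsf{Dl})$. In the latch $\Lambda(x,a_m)$, any such supervisor must admit $(x,y)=(0,2)$ and stop time at $(a_m,0)$. No bound on $y$ does both, so the invariant must contain the atom $x\le a_m$.

## VI. Conclusion and Future Work

Among the twenty formats considered, only the one used in [1] makes in-place synthesis decidable for every number of clocks. Forbidding disjunctions causes undecidability at two clocks, and forbidding only differences causes it at three. Both thresholds are exact for difference-free plants.

A terminating method that produces the narrower syntax must therefore change the structure of the plant or miss some supervisors, for instance by bounding their constants. Two questions are left open. The first is the exact complexity of the restricted decidable cases. The second is whether the two-clock case without differences stays decidable when the supervisor may use arbitrary rational constants.

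## Appendix A: Technical Lemmas

For $K\in\mathbb N$, write $u\approx u'$ if the two valuations satisfy the same atoms $c\sim n$ with $n\le K$, and order the fractional parts of the clocks with value at most $K$ in the same way. The classes are the *regions*. Two states are equivalent if their locations agree and their valuations are equivalent.

**Lemma 1 (Regions [3]).** There are finitely many regions, and each is defined by a constraint in $\mathsf{All}$ with constants at most $K$. If $u\approx u'$, then $u[r]\approx u'[r]$ for all $r$. Moreover, for each $\Delta\ge0$ there is a *matching* $\Delta'\ge0$ such that $u+\Delta\approx u'+\Delta'$ and the two delays pass through the same regions. Zero is matched by zero.

Consequently, if all guards and invariants of a TA are unions of regions, equivalent states can match each other's edges and delays.

**Lemma 2 (Checking a Supervisor).** Properness of a given supervisor is decidable. Given also $K$, it is decidable whether a plant has a proper supervisor of format $F$ with constants at most $K$.

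*Proof.* Choose a bound on the constants of both plant and supervisor. Refine its regions by the truth values of all difference atoms with constants up to this bound, as is standard [7]. Delays preserve differences. A reset turns a difference atom into a condition that the old refined region determines. So the matching properties of Lemma 1 persist, and all guards and invariants are unions of refined regions. Conditions (P1)–(P3), under either reading, can be checked on the finite quotient.

For the second claim, there are finitely many atoms with constants at most $K$. Hence the candidate supervisors form a finite computable list, up to propositional equivalence. ∎

**Lemma 3 (Diophantine Representation).** For every r.e. set $A$ of positive integers, there is a system $\Phi_A$ with a variable $a_0$ such that $\Phi_A\cup\{a_0=n\}$ is solvable exactly when $n\in A$. Solvability is r.e.-hard even for systems whose only numerical constant is 1.

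*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there are polynomials $P_1,P_2$ with natural coefficients such that $n\in A$ exactly when $P_1(n,\mathbf t)=P_2(n,\mathbf t)$ has a solution $\mathbf t$ in positive integers. Adding 1 to both sides makes them nonzero, so they are terms built from 1 and variables by addition and multiplication.

Introduce a variable for every subterm. The equation $a=b$ is expressed by $b=\operatorname{lcm}(a,a)$. For multiplication, put $T(a)=\operatorname{lcm}(a,a+1)=a^2+a$. Then

$$d=ab\iff T(a+b)=T(a)+T(b)+d+d,$$

and the right side is expressible with further variables. The equations $a=\operatorname{lcm}(\iota,a)$ hold for all positive integers and can be added freely. This gives $\Phi_A$, with 1 as its only constant.

Finally, $a_0=n$ can be replaced by a chain of additions of $\iota$. Taking an r.e.-complete set $A$ proves the second claim. ∎

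## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Let $S$ be proper and of format $F$, and use the regions for $K$. Put $Q=\varnothing$ if $F=(\mathsf{All},\mathsf{All})$, and $Q=[0,K]^C$ otherwise. The set $Q$ is a union of regions and is closed under resets. A delay that ends in $Q$ lies entirely in $Q$.

A region inside $Q$ fixes all integer parts, which clocks are integers, and the order of the fractional parts. Hence every constraint, however large its constants, is constant on each region inside $Q$.

Let $R_l$ be the set of valuations with which $S$ reaches $l$. For an edge $e$ with source $l$, let $T_e\subseteq R_l$ consist of those at which $e$ is enabled in $S$. Write $[X]$ for the union of the regions that meet $X$. Define $S'$ by

$$J'_l=(J_l\cap Q)\cup([R_l]\setminus Q),\qquad h'_e=(h_e\cap Q)\cup([T_e]\setminus Q).$$

All guards and invariants of $S'$ are unions of regions.

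*Format.* If $Q=\varnothing$, Lemma 1 gives constraints with constants at most $K$. Otherwise there are at most two clocks. In a region outside $Q$, at most one clock is at most $K$, so the region is defined by a $\mathsf{Box}$ constraint with constants at most $K$. Inside $Q$, atoms with larger constants can be replaced by *true* or *false*. Since $\mathsf{All}$ and $\mathsf{DF}$ are closed under $\wedge$ and $\vee$, the supervisor $S'$ has format $F$ and constants at most $K$.

*Claim 1: Every transition of $S$ from a reachable state is a transition of $S'$.* This follows from $R_l\subseteq J'_l$ and $T_e\subseteq h'_e$, because the intermediate states of such a delay are reachable too. The same inclusions show that $(l_0,\mathbf 0)$ is a state of $S'$.

*Claim 2: Every reachable state of $S'$ is equivalent to a reachable state of $S$.* We use induction on the length of a run. The initial states agree. Let $(l,u)$ be reachable in $S$, let $u\approx u'$, and consider a transition of $S'$ from $(l,u')$.

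- *An uncontrollable edge.* It is enabled in $G$ at $(l,u)$, and hence in $S$ by (P1). The targets are equivalent.
- *A controllable edge $e$, with $u'\notin Q$.* Then $u'\approx u''$ for some $u''\in T_e$. Taking $e$ from $(l,u'')$ in $S$ gives an equivalent target.
- *A controllable edge, with $u'\in Q$.* The valuations before and after the reset lie in $Q$. There the constraints of $S$ and $S'$ agree and are constant on regions. So $S$ can take the edge from $(l,u)$.
- *A delay $\Delta'$.* Choose a matching delay $\Delta$ from $u$. It is possible in $G$. If $l$ is not forcing, it is possible in $S$. The same holds if $u'+\Delta'\in Q$, since both delays then lie in $Q$. In the remaining case, $u'+\Delta'\in J'_l\setminus Q\subseteq[R_l]$.

*Properness.* Let $(l,u')$ be reachable in $S'$, and choose $(l,u)$ by Claim 2. By Claim 1 and Lemma 1, every run of $S$ from $(l,u)$ is matched by a run of $S'$ from $(l,u')$. This gives (P1) and (P3).

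Suppose a delay from $(l,u')$ is possible in $G$ but not in $S'$. A matching delay from $(l,u)$ is then possible in $G$ but not in $S'$, and so not in $S$. By (P2), $S$ has a delay $\delta$ from $(l,u)$ followed by a forcible edge. Matching this run gives (P2) at $(l,u')$, with zero delay if $\delta=0$. ∎

### B. Proof of Property 2

Divide the values of the clock into *cells*. Give $\{n\}$ the index $2n$ and $(n,n+1)$ the index $2n+1$. The sets of indices defined by constraints are exactly

- the finite or cofinite sets, for $\mathsf{All}$ and $\mathsf{DF}$;
- the intervals, possibly empty or unbounded, for $\mathsf{Cvx}$ and $\mathsf{Box}$;
- the downward closed sets, for $\mathsf{Dl}$.

Each of these conditions is expressible in monadic second-order logic over $(\mathbb N,<)$. Represent every $h_e$ and $J_l$ by a set variable.

An edge keeps the index or resets it to 0, and whether it is enabled depends only on the index. From any point of cell $i$, a delay into cell $i'\ge i$ is possible exactly when all cells from $i$ to $i'$ satisfy the invariant. So the transitions on $L\times\mathbb N$ are definable from the set variables. Reachability is then definable by quantifying over one set per location, and so are (P1)–(P3), under either reading.

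The existence of a proper supervisor of format $F$ is thus expressed by a sentence computable from the plant. The monadic second-order theory of $(\mathbb N,<)$ is decidable [21]. ∎

### C. Proof of Property 3

The locations $\mathit{in}$ and $w$ are not forcing and have only uncontrollable edges. From each of their states the plant can continue to $q$, and it arrives with a valuation listed in Table IV. Every such valuation satisfies the added invariant, if there is one. So (P1)–(P3) hold in $\mathit{in}$ and $w$, provided that (P3) holds in $q$.

The remaining uncontrollable edges lead to sinks and cannot be disabled. It remains to check (P2) and (P3) in $q$, $q'$ and $q''$. The following applies to both the universal and the tuned constraints.

*Types 1 and 3.* After an arrival of the first kind, no positive delay is possible, and the forcible edge to $\mathit{ok}$ is enabled. After an arrival of the second kind, no delay of the plant is restricted. In type 1 we then have $s=2$, and an edge to $\mathit{ok}$ is enabled. In type 3, time can advance to $s=1$ and $z=1-\alpha<1$, where an edge to $\mathit{ok}$ is enabled. The edge to $\mathit{dead}$ is never enabled.

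*Type 2.* No invariant is changed, and time cannot pass in $q$ or $q'$. The edge $e$ is enabled exactly after arrivals of the first kind, and $q'$ then leads to $\mathit{ok}$. Arrivals of the second kind have a direct edge to $\mathit{ok}$.

*Type 4.* No invariant is changed. After an arrival of the first kind, $s=z$ holds throughout the stay in $q$, and only $e$ is enabled. After one of the second kind, $s>z$ holds, and only $f$ is enabled. In both cases the next location leads to $\mathit{ok}$ at $s=1$. ∎

### D. Proof of Property 4

Suppose that $v_1<v_2$ are entry values. Delays in $\mathit{in}$ and $w$ are unrestricted. By (P1), $S$ therefore reaches $q$ with every valuation that Table IV lists for $v_1$ or $v_2$. In each case we find a reachable state that violates (P3).

*Type 1.* The convex set $J_q$ contains $(v_1,0)$, $(v_2,0)$ and $(0,2)$. For $0\le\delta<2$,

$$(v_1+\delta,\delta)=\frac\delta2\,(0,2)+\Bigl(1-\frac\delta2\Bigr)\Bigl(\frac{v_1+\delta}{1-\delta/2},\,0\Bigr).$$

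For all sufficiently small $\delta$, the number $(v_1+\delta)/(1-\delta/2)$ lies in $[v_1,v_2]$, so $(v_1+\delta,\delta)\in J_q$. Hence a positive delay from $(v_1,0)$ is possible. By (P1), $\mathit{dead}$ is reachable.

*Type 2.* Time cannot pass in $q$, and $e$ is the only exit at $(v+2,0)$ and $(v+2,2)$. By (P3), $h_e$ contains $(v_2+2,0)$ and $(v_2+2,2)$. It therefore contains their midpoint $(v_2+2,1)$, which is an arrival of the second kind for $v_1$. Since $q'$ is not forcing, its invariant is unchanged. So $S$ reaches $q'$ with $s=1$, where no edge is enabled and time cannot pass.

For types 3 and 4, integrality gives $v_2\ge v_1+1$. Hence $q$ is reached both with $(v_2,0,0)$ and with $(v_2+\alpha,\alpha,0)$ for every $\alpha\in(0,1)$. A difference-free constraint has finitely many constants. Its truth value is constant on any product of open intervals that contain none of them.

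*Type 3.* Choose $\varepsilon\in(0,1)$ such that $J_q$ is constant on

$$X=(v_2,v_2+\varepsilon)\times(0,\varepsilon)^2,$$

and put $\alpha=\varepsilon/4$. From $(v_2+\alpha,\alpha,0)$, the location $q$ can be left only at $s=1$. By (P3), $S$ allows this delay. It passes through $(v_2+2\alpha,2\alpha,\alpha)\in X$, so $X\subseteq J_q$.

It follows that $S$ allows the delay $\varepsilon/2$ from $(v_2,0,0)$. From then on $s=z>0$, and neither outgoing edge is ever enabled.

*Type 4.* No location of the latch is forcing, so all its invariants are unchanged. Choose $\varepsilon\in(0,1)$ such that $h_e$ is constant on

$$X=(v_2+1-\varepsilon,v_2+1)\times(1-\varepsilon,1)^2,$$

and put $t=1-\varepsilon/2$ and $\alpha=\varepsilon/4$.

From $(v_2,0,0)$, a delay leads to $(v_2+t,t,t)\in X$, and every further delay in $q$ stays in $X$. Taking $f$ with $s=z$ cannot lead to $\mathit{ok}$. By (P3), $e$ is thus enabled somewhere in $X$, and so $X\subseteq h_e$.

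From $(v_2+\alpha,\alpha,0)$, a delay leads to $(v_2+t,t,t-\alpha)\in X$. Taking $e$ there reaches $q'$ with $s>z$. The guard $s=1\wedge z=1$ can then never hold. ∎

### E. Proof of Theorem 2

**Part 1.** Give every latch its universal constraints, add the invariant $y\le n$ to every node $\mathrm{Const}(a,n)$, and add nothing else. Property 3 covers the latches.

A Const node is entered only at $\mathbf 0$. Its forcible option can be taken at $y=n$, after resetting $z$ if necessary. From any state of another node, an option can be taken after waiting and using the self-loop as needed. Every check location has an edge to $\mathit{ok}$. No uncontrollable edge is disabled.

Outside the latches, delays are restricted only at Const nodes. There (P2) holds by the argument given for nodes at the end of Part 2.

**Part 2.** Fix a solution, and let each variable also denote its value. Define $S$ as follows.

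- Tune $\Lambda(c,a)$ to $a$.
- At a node, add the deadline $c\le a$ for every claim $c=a$ of any of its options.
- On an option edge, add $c=a$ for each of its claims, and $c<a$ for each of its successors of the form $\mathrm{Less}(c,a)$.
- At a check location, add the deadline $c\le a$ for each of its claims.

This supervisor has the required format. We show by induction along runs that, self-loops aside, nodes are entered only with the integer values of $(x,y)$ in Table VI. The last column gives the time $\delta^*$ until the first added deadline is reached.

**Table VI. Entries into nodes.**

| Node | Entry $(x,y)$ | $\delta^*$ |
|---|---|---|
| $\mathrm{Var}(a)$, $\mathrm{Const}(a,n)$, $\mathrm{Add}(a,b,d)$ | $(0,0)$ | $a$ |
| $\mathrm{Add}'(b,d)$ | $(d-b,0)$ | $b$ |
| $\mathrm{Div}(a,b,d)$ | $(ia,0)$ with $i\in\mathbb N$ and $ia<d$ | $a$ |
| $\mathrm{Miss}(b,d)$ | $(t,0)$ with $t<d$ and $b\nmid d-t$ | $\min(b,d-t)$ |
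| $\mathrm{Less}(c,a)$ | $c<a$ and $s=0$ | $a-c$ |

The roots are entered at $(0,0)$, in agreement with the table. Every listed entry satisfies the added deadlines, and $\delta^*$ is a positive integer. Each option requires equality in one of these deadlines, so none is enabled before $\delta^*$. At $\delta^*$, exactly one option has its conditions on $x$ and $y$ satisfied:

- For nodes with a single option, this is immediate. The successor of Add is entered at $(a,0)=(d-b,0)$.
- At Div, we have $x=(i+1)a\le d$, because $a$ divides $d$. Equality selects option 2. Otherwise option 1 is selected, and $d-x$ is a positive multiple of $a$ below $d=\operatorname{lcm}(a,b)$. Hence $b\nmid d-x$, and all three successors are entered as listed.
- At Miss, we have $b\ne d-t$. If $b<d-t$, option 1 is selected, with $t+b<d$ and $b\nmid d-t-b$. Otherwise option 2 is selected, with $y=d-t<b$. In both cases the successors are entered as listed.

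A check location is entered with all its claims true. Its deadlines therefore allow no further delay, which justifies the entry values used above and completes the induction. Its forcible edge to $\mathit{ok}$ is enabled.

The latch $\Lambda(c,a)$ is entered only with the value $a$, so Property 3 applies. The self-loops that reset $z$ are never disabled, since no added constraint at a node mentions $z$. This proves (P1) and (P3) everywhere, and (P2) outside the nodes.

It remains to check (P2) at a node. For $j=1,2$, waiting until time $\delta^*$ after entry enables a forcible option. Under the strict reading, the additional self-loop is always enabled. For $j=3,4$, the plant invariant $z\le1$ ends every delay by the next integer time. So $S$ forbids a delay of the plant only from the state at time $\delta^*$ with $z=0$, where a forcible option is enabled.

**Part 3.** Let $S$ be proper and satisfy (R$j$).

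For $j=3,4$, the differences $x-z$ and $y-z$ are integers at all nodes and check locations. Indeed, on the edges between these locations, $z$ is reset only at $z=1$, and $x$ or $y$ only at $z=0$. Latches are entered when $z=0$, so their entry values are integers. By Property 4, for every $j$, each latch has at most one entry value.

We use the following observation repeatedly.

> $(\ast)$ Suppose that $S$ reaches a node with $(x,y)=(\xi,\eta)$. Then, for some option and some $\delta\ge0$, it takes the option edge with $(x,y)=(\xi+\delta,\eta+\delta)$. From the resulting state it can enter, without delay, the latch of each claim and each successor of that option.

The first sentence follows from (P3), because every path to $\mathit{ok}$ leaves the node by an option, and self-loops do not reset $x$ or $y$. The second follows from (P1). Also by (P1), all roots are reached at $(0,0)$.

*Variables.* By $(\ast)$ at $\mathrm{Var}(a)$, both latches of $a$ are entered with the same real number, which is at least 1. Denote it again by $a$. Since entry values are unique, every claim of an option provided by $(\ast)$ is a true equation.

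*Constants and sums.* At $\mathrm{Const}(a,n)$, we get $a=n$. At $\mathrm{Add}(a,b,d)$, we get $\delta=a$, so $\mathrm{Add}'(b,d)$ is reached at $(a,0)$. There $\delta=b$ and $a+b=d$.

*Less.* If $\mathrm{Less}(c,a)$ is reached with $s=0$, its plant guard gives $\delta>0$. So $c<a$ held at entry.

*Miss.* If $\mathrm{Miss}(b,d)$ is reached at $(t,0)$, then $d-t$ is not a positive integer multiple of $b$. Otherwise, choose such an entry with $d-t=ib$ and $i\ge1$ minimal. Option 2 would give $y=ib$, and its Less successor would give $ib<b$, which is false. Option 1 gives $\delta=b$, and its Less successor gives $t+b<d$, so $i\ge2$. But then Miss is reached at $(t+b,0)$, contrary to the minimality of $i$.

*Div.* Suppose that $\mathrm{Div}(a,b,d)$ is reached at $(ia,0)$. Both options give $\delta=a$. Option 2 gives $(i+1)a=d$. Option 1 gives $(i+1)a<d$, and both Div and Miss are reached at $((i+1)a,0)$.

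Start from $i=0$. Since $a\ge1$, option 1 cannot be repeated forever. Hence $d=ma$ for some positive integer $m$, and $\mathrm{Miss}(b,d)$ is reached at $(ia,0)$ for all $1\le i<m$. Therefore none of $a,2a,\ldots,(m-1)a$ is an integer multiple of $b$. The root $\mathrm{Div}(b,a,d)$ shows that $d$ is such a multiple. So $d$ is the least positive common multiple of $a$ and $b$.

Finally, the equations $\iota=1$ and $a=\operatorname{lcm}(\iota,a)$ show that every value is a positive integer. The values solve $\Phi$. ∎

### F. Proofs of Theorem 1 and Corollaries 1 and 2

*Theorem 1.* Cases 1 and 2 follow from Property 1 and Lemma 2. Case 3 is Property 2. Every problem $\mathrm{Syn}(F,k)$ is r.e., because one can enumerate the supervisors of format $F$ and check each by Lemma 2.

In any remaining case, at least one of the following choices of $j$ applies:

- $j=1$, if $k\ge2$ and $\Gamma_i\in\{\mathsf{Cvx},\mathsf{Box},\mathsf{Dl}\}$;
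- $j=2$, if $k\ge2$ and $\Gamma_g\in\{\mathsf{Cvx},\mathsf{Box}\}$;
- $j=3$, if $k\ge3$ and $\Gamma_i=\mathsf{DF}$;
- $j=4$, if $k\ge3$ and $\Gamma_g=\mathsf{DF}$.

For this $j$, the plant $G_j(\Phi)$ has at most $k$ clocks. Every supervisor of format $F$ satisfies (R$j$), and the supervisor of Theorem 2(2) has format $F$. By Theorem 2, $G_j(\Phi)$ has a proper supervisor of format $F$ exactly when $\Phi$ is solvable, and it always has an unrestricted one. If the only constant of $\Phi$ is 1, the constants of the plant are at most 2. Lemma 3 now gives r.e.-hardness. ∎

*Corollary 1.* By Lemma 2, a computable bound would decide $\mathrm{Syn}(F,k)$ on plants with constants at most 2. This contradicts Theorem 1. ∎

*Corollary 2.* Take $G[n]=G_1(\Phi_A\cup\{a_0=n\})$, with $\Phi_A$ from Lemma 3. Its guards are in $\mathsf{Box}$ and its invariants are deadlines. The number $n$ occurs only in the option guard of $\mathrm{Const}(a_0,n)$. Apply parts 2 and 3 of Theorem 2. ∎
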